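# Sample-Optimal Proximal Methods for Non-convex Non-smooth Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal methods find an $\epsilon$-stationary point of a non-convex loss with a non-convex non-smooth regularizer after reading $O(\epsilon^{-3})$ training examples. We show that $\tilde O(\epsilon^{-2})$ examples are enough for linear models with smooth Lipschitz losses. This is the cost of estimating a single gradient, and it is optimal up to logarithmic factors. The method runs in polynomial time, needs no convexity, and uses the regularizer only through its proximal mapping. Its sample size depends on the dimension only logarithmically. The result extends to models in which each example depends on a fixed number of linear features.

On the same problems, proximal gradient descent on a fixed subsample can require $\Omega(\epsilon^{-4})$ examples. Our method instead predicts gradients from shifted copies of one batch, and uses other batches only to check the predictions. The main step is a mistake bound for this predictor along every adaptively chosen path. For losses without linear structure we obtain $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$.

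**Index Terms:** proximal methods, importance sampling, sample complexity, linear models.

## I. Introduction

In sparse learning, examples are often the scarce resource. Each one may require a patient, an assay or a manual label, whereas an example already in hand can be evaluated again at little cost. We ask how many examples must be read to solve

$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x)=\frac1n\sum_{i=1}^nf_i(x)+r(x).\tag{1}$$

The losses $f_i$ are smooth and possibly non-convex. The regularizer $r$ may be non-convex and non-smooth, as are the $l_p$ penalties $(0\le p<1)$, SCAD, MCP and quantization constraints. The goal is an $\epsilon$-stationary point, that is, an $x$ with $\mathrm{dist}(0,\hat\partial F(x))\le\epsilon$.

Xu, Jin and Yang [2] showed that variance-reduced proximal methods solve Problem (1) at the rates known for smooth problems. Liang et al. [1] combined these methods with the arbitrary sampling of [3]. For large $n$, their ProxSPIDER-AS reads $O(\tilde G\tilde L\Delta\epsilon^{-3}+\tilde G^2\epsilon^{-2})$ examples. Here $\tilde G$ and $\tilde L$ are the average Lipschitz and smoothness constants, and $\Delta$ is the initial gap. Their sampling scheme improves the constants and leaves the exponent unchanged. For black-box losses, the known oracle rates are matched by lower bounds [4], [5].

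The experiments in [1], like many applications of Problem (1), use *linear models*, where $f_i(x)$ depends only on $a_i^\top x$. Uniform convergence does not improve the exponent for these models in high dimension. It gives $\tilde O(d\epsilon^{-2})$ examples [6], or $O(R^2\epsilon^{-2})$ on a ball of radius $R$ [7], and a descent path can reach $R=\Delta/\epsilon$. For convex problems, $\tilde O(\epsilon^{-2})$ examples suffice [8]. We show that linear models attain this convex rate in polynomial time, even when both the loss and the regularizer are non-convex.

### A. Contributions

Write $\Gamma=1+\tilde L\Delta/\tilde G^2$.

- For linear models and every regularizer with a proximal oracle, we give a polynomial-time method that reads
$$\tilde O\big(\Gamma^{2/5}\,\tilde G^2/\epsilon^2\big)$$
examples (Theorem 5.3). It also covers any fixed number of linear features per example. For bounded $\Gamma$, it is optimal up to logarithms (Proposition 5.4).
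- We prove that the gradient of a linear model can be predicted with $\tilde O(\epsilon^{-2})$ scalar mistakes along any path of length $1/\epsilon$ (Lemmas 5.1 and 5.2). The path may depend arbitrarily on the examples used by the predictor.
- We show that ordinary subsampling cannot give this result (Proposition 3.1).
- For general losses we obtain $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ (Theorem 6.1). This improves on both $d\epsilon^{-2}$ and $\epsilon^{-3}$ when $1\ll d\ll\epsilon^{-3}$.

The saving is in data. The running time is a much larger polynomial than that of ProxSPIDER-AS, and we report no experiments.

### B. Other related work

**Private non-convex optimization.** Differential privacy was used to reuse gradients in [17]. Arora et al. [9] obtained private *empirical* stationarity with $\tilde O(\sqrt d\,\epsilon^{-3/2})$ examples. For linear models with $r=0$, they also state a population rate. It corresponds to $\epsilon^{-5/2}$ examples at a constant privacy level, and its non-private term corresponds to $\epsilon^{-2}$. They derive that term from a uniform convergence bound for gradients with polylogarithmic dependence on the radius. Proposition 3.1(a) rules out a dimension-free bound of this form under our assumptions, so a different argument is needed.

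**Adaptive data analysis.** Checking guesses against a protected sample goes back to [10], [15]. For $K$ adaptive queries at accuracy $\alpha$, the classical sample bounds are $\tilde O(\sqrt K/\alpha^2)$ [11] and $\Omega(\sqrt K/\alpha)$ [12]; see [13]. The rate $\tilde O(\alpha^{-2}+\sqrt K/\alpha)$ is the subject of [14], and we claim no novelty for it. We need a version that charges only for wrong guesses, so we include a proof. Its privacy accounting follows the idea of [16].

**Online learning and covering.** Our predictor combines the $p$-norm perceptron [19] with dyadic time intervals, as in [20]. Its analysis uses Maurey's sampling argument and Zhang's covering bound [21]. Certifying robustness only on the sample is reminiscent of [22]. Reducing a vector mean to scalar means by a random rotation is standard [18].

## II. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $|v|$ for the maximum norm of $v\in\mathbb R^k$, and $\hat\partial$ for the Fréchet subdifferential. Also,
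$$\mathrm{prox}_{\eta r}(x)=\arg\min_y\Big\{r(y)+\tfrac1{2\eta}\|y-x\|^2\Big\}.$$
In the analysis, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(2nd\Gamma\tilde G/\epsilon)$.

**Definition 1** (Sample complexity). *Reading* example $i$ allows any number of calls to the incremental first-order oracle (IFO) $x\mapsto(f_i(x),\nabla f_i(x))$. Under Assumption 2 it also reveals $A_i$. The sample complexity is the number of distinct examples read. Running time counts arithmetic operations, IFO calls and proximal calls.

For the $l_p$ penalties with $p<1$, the origin is always Fréchet stationary. We therefore prove a stronger property.

**Definition 2.** Let $\eta=1/(2\tilde L)$. A point $x$ is an *$\epsilon$-fixed point* if
$$x\in\mathrm{prox}_{\eta r}\big(x-\eta(\nabla f(x)-v)\big)\quad\text{for some }\|v\|\le\epsilon .$$

Fermat's rule gives $v\in\hat\partial F(x)$, so every $\epsilon$-fixed point is $\epsilon$-stationary.

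### A. Assumptions

**Assumption 1.** Each $f_i$ satisfies $\|\nabla f_i\|\le G_i$ and has an $L_i$-Lipschitz gradient. The regularizer $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and an oracle returns a point of $\mathrm{prox}_{\eta r}(x)$. The initial point satisfies $F(x_1)-\inf F\le\Delta$. The positive numbers $G_i,L_i,\Delta$ are known.

Put $\tilde G=\frac1n\sum_iG_i$ and $\tilde L=\frac1n\sum_iL_i$, and assume $\epsilon\le\tilde G$.

**Assumption 2.** $f_i(x)=\phi_i(A_ix)$, where $A_i\in\mathbb R^{k\times d}$ has orthonormal rows.

Linear models have $k=1$. The functions $\phi_i$ are arbitrary and may all differ. Fixed $k$ also covers multiclass models, and networks of fixed width and depth on inputs of any dimension, whenever Assumption 1 holds.

**Normalization.** Translate $x_1$ to $0$ and replace $F(x)$ by $(\tilde L/\tilde G^2)F(\tilde Gx/\tilde L)$. In the algorithms and their analysis we may then take
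$$\tilde G=\tilde L=1,\qquad\epsilon\le1,\qquad\Gamma=1+\Delta .$$
We append dummy coordinates to make $d$ a power of two. Throughout,
$$\epsilon_0=\epsilon/13,\qquad\zeta=4\epsilon_0,\qquad T=\lceil\Gamma/\epsilon_0^2\rceil,\qquad\ell=\ln(100nkdT),$$
with $k=1$ when Assumption 2 is not used. Complexity bounds are stated in the original units.

## III. Sampling Techniques

**Fixed subsampling.** The simplest scheme chooses $S\subset[n]$ and optimizes $F_S=f_S+r$, where $f_S=\frac1{|S|}\sum_{i\in S}f_i$. The iterates then overfit $S$.

**Proposition 3.1.** *For every $n$ and $\epsilon<1/100$, there is a linear model with $d=n+1$ and $G_i,L_i,\Delta\le3$ such that the following hold for every $S$ of size $b\le n/2$.*

*(a) For every $R>0$, $\ \sup_{\|x\|\le R}\|\nabla f_S(x)-\nabla f(x)\|\ge\frac1{50}\min\{1,R/\sqrt b\}$.*

*(b) Let $b<10^{-4}\epsilon^{-4}$, and run proximal gradient descent on $F_S$ from $0$ with any step sizes. No iterate that is $\epsilon$-stationary for $F_S$ is $\epsilon$-stationary for $F$.*

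**Importance sampling.** All our batches consist of independent draws from
$$p_i=\frac{G_i+L_i}{2n},$$
which mixes the two weightings of [1]. Each $f_i/(np_i)$ is then $2$-Lipschitz and $2$-smooth. For $q:[n]\to\mathbb R$, write $\mu(q)=\sum_ip_iq(i)$.

**Test directions.** Let $\xi_1,\dots,\xi_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix whose columns are multiplied by independent random signs. Hoeffding's inequality gives, for each fixed $a$,
$$\Pr\big(|\langle a,\xi_j\rangle|>\sqrt{2\ell}\,\|a\|\big)\le2e^{-\ell}.\tag2$$
Orthogonality gives, for all $v\in\mathbb R^d$ and all scalars $c_j$,
$$\Big\|\frac1d\sum_jc_j\xi_j-v\Big\|\le\max_j|c_j-\langle\xi_j,v\rangle|.\tag3$$

**Verified sampling.** A *verifier* holds its own batches. Its user submits a function $q:[n]\to[-1,1]$ and a guess $c\in\mathbb R$, and receives a verdict $\sigma\in\{0,\pm1\}$.

- The verdict $0$ is *correct* if $|\mu(q)-c|\le3\alpha$.
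- A verdict $\sigma=\pm1$ is *correct* if $\sigma(\mu(q)-c)\ge\alpha$.

Submissions may depend on earlier verdicts and on any randomness independent of the verifier. The interaction ends after $Q$ submissions or $K$ nonzero verdicts.

**Lemma 3.2.** *For $\alpha,\beta\in(0,1]$ and $Q\ge K\ge1$, there is a polynomial-time verifier that, with probability at least $1-\beta$, answers every submission correctly. It evaluates the submitted functions on at most*
$$\beta^{-1/2}\big(\alpha^{-2}+\sqrt K/\alpha\big)\,\mathrm{polylog}\big(2Q/(\alpha\beta)\big)$$
*examples.*

Proposition 3.1 and Lemma 3.2 are proved in Appendices A and D.

## IV. The ProxGD with Gradient Tracking

A *tracker* receives points $y_0=0,y_1,\dots,y_{T-1}$ one at a time, with $\|y_t-y_{t-1}\|\le\zeta$. It answers $y_t$ with a vector $g_t$, and later points may depend on this answer. It *succeeds* if $\|g_t-\nabla f(y_t)\|\le\epsilon_0$ for every point received.

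**Algorithm 1** (ProxGD with a tracker)

1. Set $x=0$, send it to the tracker, and let $g$ be the answer.
2. Compute $x^+\in\mathrm{prox}_{r/2}(x-g/2)$. If $\|x^+-x\|\le\zeta$, return $x^+$.
3. Lead the tracker from $x$ to $x^+$ in $\lceil\|x^+-x\|/\zeta\rceil$ equal steps. Let $g$ be its last answer, set $x=x^+$, and go to line 2.

The algorithm reports failure if the tracker halts or more than $T$ points would be needed.

### A. Unified analysis of ProxGD

**Theorem 4.1** (Convergence guarantee). *Under Assumption 1, if the tracker succeeds, then Algorithm 1 returns an $\epsilon$-fixed point.*

*Proof.* Let $z=x^+-x$. The proximal step gives $r(x^+)+\langle g,z\rangle+\|z\|^2\le r(x)$. Since $f$ is $1$-smooth,
$$F(x^+)\le F(x)+\epsilon_0\|z\|-\tfrac12\|z\|^2 .$$
A step with $\|z\|>\zeta$ therefore lowers $F$ by at least $\epsilon_0\|z\|$, and it uses at most $2\|z\|/\zeta$ points. The total number of points is at most $1+2\Delta/(\epsilon_0\zeta)\le T$.

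At the last step, put $v=\nabla f(x^+)-g-2z$. Then $\|v\|\le\epsilon_0+3\zeta=\epsilon$ and $x^+-\frac12(\nabla f(x^+)-v)=x-g/2$. ∎

The regularizer plays no further role. It remains to track the gradient along an arbitrary adaptive path.

## V. The ProxGD with Shifted Anchors

Assumption 2 holds in this section. We draw one batch $S_0$ of *anchors* and let the path depend on it freely. As in Proposition 3.1, the values $A_iy_t$ at the anchors can then be atypical. We compensate by also evaluating each anchor at shifted arguments $A_iy_t+u$. An online learner finds out which shifts predict the true gradient on which intervals of time.

**Queries.** Let $B=2k\sqrt{2\ell}$ and $\alpha=\epsilon_0/(3B)$. Define
$$\psi_{ij}(v)=\frac{\langle\xi_j,\nabla f_i(A_i^\top v)\rangle}{Bnp_i}=\frac{\langle A_i\xi_j,\nabla\phi_i(v)\rangle}{Bnp_i},\qquad q_{tj}(i)=\psi_{ij}(A_iy_t).$$
Then $\mu(q_{tj})=\langle\xi_j,\nabla f(y_t)\rangle/B$. By (2), with probability at least $0.98$ we have $|A_i\xi_j|\le\sqrt{2\ell}$ for all $i,j$. We condition on such directions. Every $\psi_{ij}$ then takes values in $[-1,1]$ and is $1$-Lipschitz for the maximum norm.

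**Phases.** Let $T_0=2^H$ be the least power of two that is at least $\Gamma^{1/5}/\epsilon^2$. Note that $T_0\le T$. Cut the path into phases of $T_0$ points, each of length at most
$$D:=T_0\zeta\le\Gamma^{1/5}/\epsilon .$$
Within a phase we renumber the points $y_0,\dots,y_{T_0-1}$. They satisfy
$$\|y_0\|\le T,\qquad\|y_t-y_{t-1}\|\le\zeta.\tag4$$

Let $m$ be the least power of two that is at least $C_1k^2\ell^7/\alpha^2$, where $C_1$ is a large absolute constant. The number of anchors is
$$N=\big\lceil HD^2\ln(2nk+1)+m\ln(2T_0d)+5m\big\rceil.\tag5$$
If $N\ge n$, we read all examples and use exact gradients. So assume $m\le N<n$.

**Features.** Let $h=1/(mT_0)$ and $\mathcal U=\{u\in h\mathbb Z^k:|u|\le2T+7m\}$. The vector $\varphi_{tj}\in[-1,1]^M$, with $M=N|\mathcal U|^2$, lists the numbers
$$\psi_{ij}(A_iy_t+u)\qquad\text{and}\qquad\frac{\psi_{ij}(A_iy_t+u)-\psi_{ij}(A_iy_t+u')}{|u-u'|}$$
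for $i\in S_0$ and distinct $u,u'\in\mathcal U$.

Let $\mathcal I$ be the family of dyadic subintervals of $\{0,\dots,T_0-1\}$, and let $\omega=\max\{2,\ln M\}$. For an array $\nu=(\nu_{tj})$, define
$$V_I(\nu)=\sum_{t\in I}\sum_j\nu_{tj}\varphi_{tj},\qquad\|\nu\|_*^2=\sum_{I\in\mathcal I}\|V_I(\nu)\|_\omega^2,\qquad\Omega(\nu)=\tfrac12\|\nu\|_*^2 .$$
For $\omega\ge2$, the function $\frac12\|\cdot\|_\omega^2$ is $(\omega-1)$-smooth with respect to $\|\cdot\|_\omega$ [19]. Hence
$$\Omega(\nu+\nu')\le\Omega(\nu)+\langle\nabla\Omega(\nu),\nu'\rangle+\tfrac{\omega-1}2\|\nu'\|_*^2.\tag6$$

A *signed unit* is an array with one entry $\pm1$ and all other entries zero. Each $t$ lies in $H+1$ intervals, and $\|\varphi_{tj}\|_\omega\le e$. So when $\nu'$ is a signed unit, the last term of (6) is at most
$$\kappa:=4\omega(H+1).$$
Since $m\le N<n$ and $T_0\le T$, we have $H=O(\ell)$, $\ln m=O(\ell)$ and $\kappa=O(k\ell^2)$. The constants here do not depend on $C_1$.

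**Algorithm 2** (Shifted-anchor tracker)

1. Draw $N$ anchors from $p$. Start an independent verifier with accuracy $\alpha$ and with $K=m\lceil T/T_0\rceil$, $Q=Td+K$, $\beta=1/20$.
2. At the start of each phase, set $\nu=0$.
3. On receiving $y_t$, repeat the following for each $j\in[d]$ until the verdict is $0$:
   - set $c_j=\dfrac{\alpha}{2\kappa}\,\dfrac{\partial\Omega}{\partial\nu_{tj}}(\nu)$;
   - submit $(q_{tj},c_j)$ and add the verdict to $\nu_{tj}$.
4. Answer $g_t=\frac Bd\sum_jc_j\xi_j$.

The guess $c_j$ depends only on points already received. We call a nonzero verdict a *mistake*. The tracker halts if a phase reaches $m$ mistakes or if the verifier stops.

### A. Analysis of the shifted-anchor tracker

The next lemma is the core of the paper. It bounds an average over all $n$ examples by a quantity computed from the anchors alone. The bound holds for all paths at once.

**Lemma 5.1.** *There is $\Lambda=O(\sqrt k\,\ell^{5/2})$, with a constant independent of $C_1$, such that the following holds with probability at least $0.99$ over $S_0$. For every path satisfying (4) and every sum $\nu$ of $m$ signed units,*
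$$\sum_{t,j}\nu_{tj}\,\mu(q_{tj})\le\Lambda\big(\|\nu\|_*+\sqrt m\big).$$

*Proof Sketch.* Fix a mass level $\rho$. We compress the path and $\nu$ to about $\rho N$ bits. The compression moves the trajectory $(A_iy_t)_t$ of each example by a shift with controlled dyadic increments. Score each example by its largest contribution under such shifts. Because the description is short, some anchor lies in the top $\rho$ fraction of these scores. The difference features bound the score of every anchor. Thus the contributions have a tail of order $1/\rho$, and summing over dyadic $\rho$ costs one logarithm. Appendix B gives the full proof.

**Lemma 5.2** (Mistake bound). *If the event of Lemma 5.1 holds and all verdicts are correct, then every phase has fewer than $m$ mistakes.*

*Proof.* At a mistake with verdict $\sigma$, we have $\sigma c_j\le\sigma\mu(q_{tj})-\alpha$. By (6), the update raises $\frac\alpha{2\kappa}\Omega$ by at most
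$$\sigma c_j+\alpha/2\le\sigma\mu(q_{tj})-\alpha/2 .$$
After $m$ mistakes we would therefore have
$$\frac{m\alpha}2+\frac\alpha{4\kappa}\|\nu\|_*^2\le\sum_{t,j}\nu_{tj}\mu(q_{tj})\le\Lambda\big(\|\nu\|_*+\sqrt m\big).$$
Here Lemma 5.1 is applied to the path so far, extended by repeating its last point.

Since $\Lambda z-\alpha z^2/(4\kappa)\le\kappa\Lambda^2/\alpha$ for all $z$, it follows that $m\alpha/2\le\Lambda\sqrt m+\kappa\Lambda^2/\alpha$. This is impossible when $m>16\kappa\Lambda^2/\alpha^2$. As $\kappa\Lambda^2=O(k^2\ell^7)$, that condition holds for large $C_1$. ∎

### B. Sample complexity for linear models

**Theorem 5.3** (Main result). *Under Assumptions 1 and 2, Algorithm 1 with the shifted-anchor tracker returns an $\epsilon$-fixed point, and hence an $\epsilon$-stationary point, with probability at least $0.9$. It reads at most*
$$\min\Big\{n,\ \tilde O\Big(k^4\Big(1+\frac{\tilde L\Delta}{\tilde G^2}\Big)^{2/5}\frac{\tilde G^2}{\epsilon^2}\Big)\Big\}$$
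*examples. For fixed $k$, its running time is polynomial in $n$, $d$, $\Gamma$ and $\tilde G/\epsilon$.*

*Proof.* The directions, the anchors and the verifier fail with total probability at most $0.02+0.01+0.05$. Otherwise, Lemma 5.2 shows that there are fewer than $K$ mistakes and fewer than $Q$ submissions. Every accepted guess satisfies
$$|Bc_j-\langle\xi_j,\nabla f(y_t)\rangle|\le3\alpha B=\epsilon_0 .$$
By (3) the tracker succeeds, and Theorem 4.1 applies.

We have $1/\alpha=\tilde O(k/\epsilon)$ and $m=\tilde O(k^4/\epsilon^2)$. So (5) gives $N=\tilde O\big((\Gamma^{2/5}+k^4)/\epsilon^2\big)$. There are $O(\Gamma^{4/5})$ phases, so $K=\tilde O(k^4\Gamma^{4/5}/\epsilon^2)$. By Lemma 3.2, the verifier reads
$$\tilde O\big(\alpha^{-2}+\sqrt K/\alpha\big)=\tilde O\big(k^3\Gamma^{2/5}/\epsilon^2\big)$$
examples. The running time is polynomial in $n$, $Q$ and $M$, and $M=N(mT)^{O(k)}$. ∎

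The matching lower bound is a standard estimation argument (compare [8], [9]). It is proved in Appendix B.

**Proposition 5.4.** *Fix $G,L,\Delta>0$, and suppose $d=\min\{n,\lfloor G^2/(20\epsilon^2)\rfloor\}\ge1$. For every algorithm that reads at most $d/2$ examples, there is a linear model with $G_i=G$, $L_i=L$ and gap at most $\Delta$ on which the output is $\epsilon$-stationary with probability at most $1/2$.*

**Remark 1** (IFO complexity). The loss tested in [1] is $(1-y_i\,\mathrm{sigmoid}(a_i^\top x))^2$. For labels $y_i=\pm1$, one IFO call at $0$ reveals $(a_i,y_i)$. For this model, Theorem 5.3 therefore gives $\tilde O(\epsilon^{-2})$ IFO calls.

**Remark 2** (Confidence). The vector $v-\nabla f(x^+)=-g-2z$ in Theorem 4.1 is known. Hence $\|v\|$ can be estimated within $\epsilon$ from a fresh batch. Running the method $O(\log(1/\beta))$ times and keeping the best candidate gives a $3\epsilon$-fixed point with probability $1-\beta$. The cost grows by a factor polylogarithmic in $1/\beta$.

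**Remark 3** (Population risk). Suppose the losses are drawn independently from a distribution, with common constants $G,L$. For some $n=\mathrm{poly}(d,T)$, a net argument shows that the empirical and population gradients differ by at most $\epsilon_0/2$ on the ball of radius $T\zeta$, with high probability. Only the examples that are read need to be generated, and $n$ enters the sample bound logarithmically. After halving $\alpha$, the same bound therefore holds for the population objective.

## VI. The ProxGD with Nested Differences

Without Assumption 2, we let verifiers estimate dyadic gradient differences, in the manner of nested variance reduction [23] and its private versions [9].

**Theorem 6.1.** *Under Assumption 1, a polynomial-time method returns an $\epsilon$-fixed point with probability at least $0.9$ after reading*
$$\tilde O\Big((\tilde G/\epsilon)^2+\sqrt{d\,\Gamma}\,(\tilde G/\epsilon)^{3/2}\Big)$$
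*examples.*

*Proof Sketch.* Differences across $2^s$ steps have size $O(2^s\zeta)$ and are needed about $T/2^s$ times. Each requires $d$ scalar estimates. We use one verifier per scale, up to the scale $2^s\zeta\approx1$, where the gradient is estimated afresh. This last scale dominates the cost. Appendix C gives the full proof.

## VII. Conclusion

For linear models with bounded $\Gamma$, finding a stationary point of a non-convex non-smooth regularized objective takes as many examples as estimating one gradient, up to logarithms. This sample size is attainable in polynomial time. Two questions remain open: whether polynomial-time methods need the factor $\Gamma^{2/5}$, and whether the same sample size can be reached at the running time of ProxSPIDER.

## References

[1] G. Liang, Q. Tong, J. Ding, M. Pan, J. Bi, "Effective proximal methods for non-convex non-smooth regularized learning," arXiv:2009.06562, 2020.

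[2] Y. Xu, R. Jin, T. Yang, "Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems," NeurIPS, 2019.

[3] S. Horváth, P. Richtárik, "Nonconvex variance reduced optimization with arbitrary sampling," ICML, 2019.

[4] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[5] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[6] S. Mei, Y. Bai, A. Montanari, "The landscape of empirical risk for nonconvex losses," Ann. Statist., 2018.

[7] D. Foster, A. Sekhari, K. Sridharan, "Uniform convergence of gradients for non-convex learning and optimization," NeurIPS, 2018.

[8] D. Foster et al., "The complexity of making the gradient small in stochastic convex optimization," COLT, 2019.

[9] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," arXiv:2206.00846.

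[10] C. Dwork et al., "Generalization in adaptive data analysis and holdout reuse," NeurIPS, 2015.

[11] R. Bassily et al., "Algorithmic stability for adaptive data analysis," STOC, 2016.

[12] T. Steinke, J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," COLT, 2015.

[13] X. Lyu, K. Talwar, "Fingerprinting codes meet geometry," arXiv:2412.14396.

[14] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699.

[15] M. Hardt, G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," FOCS, 2010.

[16] E. Cohen, X. Lyu, "The target-charging technique for privacy analysis across interactive computations," NeurIPS, 2023.

[17] Y. Zhou, X. Chen, M. Hong, Z. S. Wu, A. Banerjee, "Private stochastic non-convex optimization: adaptive algorithms and tighter generalization bounds," arXiv:2006.13501.

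[18] V. Feldman, C. Guzmán, S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," SODA, 2017.

[19] C. Gentile, "The robustness of the $p$-norm algorithms," Machine Learning, 2003.

[20] A. Daniely, A. Gonen, S. Shalev-Shwartz, "Strongly adaptive online learning," ICML, 2015.

[21] T. Zhang, "Covering number bounds of certain regularized linear function classes," JMLR, 2002.

[22] C. Wei, T. Ma, "Improved sample complexities for deep networks and robust classification via an all-layer margin," ICLR, 2020.

[23] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

## Appendix

### A. Fixed Subsampling

**Proof of Proposition 3.1.** Write $x=(\theta,u)\in\mathbb R\times\mathbb R^n$, and take
$$f_i(x)=\phi(\theta+u_i),\qquad\phi(z)=\ln(1+e^{-z}),\qquad r(x)=\tfrac12\theta^2-2\epsilon\min\{\|u\|,1/\epsilon\}.$$
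Then $G_i=\sqrt2$, $L_i=1/2$ and $\Delta\le2+\ln2$. Also $-1<\phi'<0$ everywhere, and $\phi''\ge1/25$ on $[-1,3]$. At $u=\tau\mathbf 1_S$ with $\tau\ge0$ and $\theta\in[-1,2]$,
$$\partial_\theta f_S-\partial_\theta f=\Big(1-\frac bn\Big)\big(\phi'(\theta+\tau)-\phi'(\theta)\big)\ge\frac{\min\{1,\tau\}}{50}.\tag7$$
Taking $\theta=0$ and $\tau=R/\sqrt b$ proves (a).

For (b), a gradient step from $u=\tau\mathbf 1_S$ gives a positive multiple of $\mathbf 1_S$. The proximal mapping of a radial function preserves this ray. So every iterate has $u=\tau\mathbf 1_S$ with $\tau\ge0$.

If $\|u\|<1/\epsilon$, the derivative of $F_S$ along $\mathbf 1_S/\sqrt b$ is at most $-2\epsilon$. An iterate that is $\epsilon$-stationary for $F_S$ therefore has $\tau\ge1/(\epsilon\sqrt b)>100\epsilon$. It also has $|\partial_\theta F_S|=|\theta+\phi'(\theta+\tau)|\le\epsilon$, so $\theta\in[-1,2]$. Now (7) gives $|\partial_\theta F|>\epsilon$. ∎

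### B. ProxGD with Shifted Anchors

**Proof of Lemma 5.1.** Let $I_0$ be the whole phase and $\mathcal I'=\mathcal I\setminus\{I_0\}$. Write $I^+$ for the parent of $I\in\mathcal I'$. For a sequence $s=(s_t)$, put
$$s_I=s_{\min I},\qquad\partial_Is=s_I-s_{I^+}.$$
Then $s_t=s_0+\sum_{I\in\mathcal I',\,I\ni t}\partial_Is$. Moreover, $\partial_Is=0$ when $I$ is a left child.

For a sequence $\theta=(\theta_t)$ in $\mathbb R^k$, define
$$R_i(\nu,\theta)=\sum_{t,j}\nu_{tj}\psi_{ij}(\theta_t).$$
We must bound $\sum_ip_iR_i(\nu,A_iy)$.

Fix $\rho\in\{1/m,2/m,4/m,\dots,1\}$, and set $\delta_I=\sqrt{|I|/(\rho T_0)}$ for $I\in\mathcal I'$. Then
$$\sum_{I\in\mathcal I'}\delta_I^2=\frac H\rho,\qquad\sum_{I\in\mathcal I',\,I\ni t}\delta_I\le3\sqrt m,\qquad\delta_I\ge h.\tag8$$
Call a sequence $s$ in $\mathbb R^k$ *admissible* if $|s_0|\le T$ and $|\partial_Is|\le\delta_I$ for all $I\in\mathcal I'$.

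*Step 1: compressing the path.* For $I\in\mathcal I'$, start with $v_I=0$. While some row $a$ of some $A_i$, $i\in[n]$, satisfies $|\langle a,\partial_Iy-v_I\rangle|>\delta_I$, add $\pm\delta_Ia$ to $v_I$, with the sign of that inner product.

Each addition lowers $\|\partial_Iy-v_I\|^2$ by at least $\delta_I^2$. Since $\|\partial_Iy\|\le|I|\zeta$, there are at most $\lfloor\rho|I|T_0\zeta^2\rfloor$ additions. These bounds sum to at most $\rho HD^2$.

Put $\bar y_t=\sum_{I\in\mathcal I',\,I\ni t}v_I$. As $v_I=0$ for left children, we have $\bar y_0=0$ and $\partial_I\bar y=v_I$. Hence
$$s^i:=A_i(y-\bar y)\quad\text{is admissible for every }i\in[n].\tag9$$
The sequence $\bar y$ belongs to a set of size at most $(2nk+1)^{\rho HD^2}$. This set depends neither on the path nor on $S_0$.

*Step 2: compressing $\nu$.* Draw $\rho m$ of the $m$ signed units uniformly with replacement. Let $\bar\nu$ be their sum divided by $\rho$. Then $E\bar\nu=\nu$ and $\|\bar\nu\|_1\le m$. By Hoeffding's inequality, except with probability $2ne^{-\ell}\le0.02$,
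$$|R_i(\bar\nu,A_iy)-R_i(\nu,A_iy)|\le\sqrt{2\ell m/\rho}\quad\text{for all }i\in[n].\tag{10}$$

The array $\bar\nu-\nu$ is a sum of $\rho m$ independent centered terms, each of seminorm at most $2e\sqrt{H+1}/\rho$. Adding them one at a time in (6) gives $E\,\Omega(\bar\nu)\le\Omega(\nu)+4\kappa m/\rho$. By Markov's inequality, with probability at least $1/2$,
$$\|\bar\nu\|_*^2\le2\|\nu\|_*^2+16\kappa m/\rho.\tag{11}$$
Fix a $\bar\nu$ satisfying both (10) and (11). It belongs to a fixed set of size at most $(2T_0d)^{\rho m}$.

*Step 3: the event for the anchors.* For each triple $(\rho,\bar y,\bar\nu)$ from these fixed sets, define
$$R_i^*=\sup_{s\text{ admissible}}R_i(\bar\nu,A_i\bar y+s).$$
These numbers do not depend on $S_0$. Order the examples by decreasing $R_i^*$, and take the shortest initial segment of $p$-mass at least $\rho$. The anchors miss this segment with probability at most $e^{-\rho N}$. If they hit it, then
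$$p\Big\{i:R_i^*>\max_{i'\in S_0}R_{i'}^*\Big\}\le\rho.\tag{12}$$
By (5) and a union bound, (12) holds for all triples except with probability $\sum_\rho e^{-5\rho m}<0.01$. This is the event of the lemma. It covers the triple chosen in Steps 1 and 2, however that choice depends on $S_0$.

*Step 4: the score of an anchor.* Let $i\in S_0$ and let $s$ be admissible. Then $A_i\bar y+s=A_iy+(s-s^i)$. Round each term of $s-s^i$ to the nearest point of $h\mathbb Z^k$, and call the resulting sequence $w$. By (8) and (9), $w_t\in\mathcal U$ and $|\partial_Iw|\le3\delta_I$. The rounding changes $R_i$ by at most $h\|\bar\nu\|_1\le1$.

Telescoping along the intervals that contain $t$ gives
$$\psi_{ij}(A_iy_t+w_t)=\psi_{ij}(A_iy_t+w_0)+\sum_{I\in\mathcal I',\,I\ni t}\big[\psi_{ij}(A_iy_t+w_I)-\psi_{ij}(A_iy_t+w_{I^+})\big].$$
The first term is a coordinate of $\varphi_{tj}$. Each nonzero bracket is $|\partial_Iw|$ times a coordinate of $\varphi_{tj}$, and the index of that coordinate is the same for all $t\in I$ and all $j$. Multiply by $\bar\nu_{tj}$, sum, and apply the Cauchy–Schwarz inequality with (8):
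$$R_i(\bar\nu,A_iy+w)\le\|V_{I_0}(\bar\nu)\|_\infty+\sum_{I\in\mathcal I'}3\delta_I\|V_I(\bar\nu)\|_\infty\le\sqrt{1+9H/\rho}\;\|\bar\nu\|_* .$$
Consequently,
$$\max_{i\in S_0}R_i^*\le1+\sqrt{1+9H/\rho}\;\|\bar\nu\|_*.\tag{13}$$

*Step 5: summing the tail.* By (9) and (10), every $i\in[n]$ satisfies $R_i(\nu,A_iy)\le R_i^*+\sqrt{2\ell m/\rho}$. Combine this with (11)–(13), using $H=O(\ell)$ and $\kappa=O(k\ell^2)$. For an absolute constant $C\ge1$, we obtain
$$p\{i:R_i(\nu,A_iy)>W/\rho\}\le\rho,\qquad W:=C\sqrt k\,\ell^{3/2}\big(\|\nu\|_*+\sqrt m\big).$$
This holds for every dyadic $\rho\in[1/m,1]$, with the same $W$.

Always $R_i(\nu,A_iy)\le m\le mW$. Examples with $R_i\le W$ contribute at most $W$ to the average. For each $\rho$, those with $W/\rho<R_i\le2W/\rho$ contribute at most $2W$. Therefore
$$\sum_ip_iR_i(\nu,A_iy)\le(1+2\log_2m)\,W,$$
which proves the lemma because $\log_2m=O(\ell)$. ∎

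**Proof of Proposition 5.4.** Split $[n]$ into $d$ groups, each of size at least $n/(2d)$. Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. For $i$ in group $j$, set $f_i(x)=G\sigma_jx_j$. Let $r(x)=\frac{G^2}{2\Delta}\|x\|^2$. The gap at $0$ is at most $\Delta$.

Condition on everything the algorithm has seen and on its output $x$. At least $d/2$ signs remain independent and uniform. For each of them, at least one of its two values gives $|\partial_jF(x)|\ge G/(2d)$. With probability at least $1/2$, this happens for at least $d/4$ coordinates. In that case $\|\nabla F(x)\|^2\ge G^2/(16d)>\epsilon^2$. Averaging over the signs gives a fixed instance. ∎

### C. ProxGD with Nested Differences

**Proof of Theorem 6.1.** Let $\bar s$ be the least integer with $2^{\bar s}\ge1/\zeta$. The *level* of time $t$ is the largest $s\le\bar s$ such that $2^s$ divides $t$. Define
$$v_{ti}=\frac{\nabla f_i(y_t)}{np_i}\ \text{ if }s=\bar s,\qquad v_{ti}=\frac{\nabla f_i(y_t)-\nabla f_i(y_{t-2^s})}{np_i}\ \text{ if }s<\bar s .$$
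In both cases $\|v_{ti}\|\le a_s:=2^{s+1}\zeta\le4$. When $s<\bar s$, the time $t-2^s$ has a higher level. So $\nabla f(y_t)$ is a sum of at most $\bar s+1$ means $\sum_ip_iv_{t'i}$ with $t'\le t$. It suffices to estimate each mean within $\epsilon_0/(\bar s+1)$.

Give level $s$ its own verifier, with
$$\alpha_s=\frac{\epsilon_0}{3(\bar s+1)a_s\sqrt{2\ell}},\qquad\beta=\frac1{20(\bar s+1)} .$$
After receiving $y_t$, draw fresh test directions. Let $q_j(i)$ be $\langle\xi_j,v_{ti}\rangle/(a_s\sqrt{2\ell})$, clipped to $[-1,1]$. By (2), no clipping ever occurs, except with probability $2ndTe^{-\ell}\le0.02$.

Estimate $\mu(q_j)$ by bisection on $[-1,1]$. A correct nonzero verdict halves the interval, and it is impossible once the half-length is below $\alpha_s$. Thus $O(\log(2/\alpha_s))$ submissions give an estimate within $3\alpha_s$. By (3), the mean vector then has the required accuracy.

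Level $s$ occurs at most $1+T/2^s$ times, so we may take $K_s=Q_s=\tilde O\big(d(1+T/2^s)\big)$. Moreover,
$$a_s^2(1+T/2^s)\le16+8\zeta T=O(\Gamma/\epsilon).$$
By Lemma 3.2, each level reads $\tilde O(\epsilon^{-2}+\sqrt{d\Gamma}\,\epsilon^{-3/2})$ examples. There are $O(\log(2/\epsilon))$ levels, and the total failure probability is at most $0.07$. Theorem 4.1 completes the proof. ∎

### D. Technical Lemma

**Proof of Lemma 3.2.** Set
$$J=\max\{1,\lceil\log_2K\rceil\},\qquad K_j=2^{J-j},\qquad\gamma=\frac\alpha{4J},$$
$$\ell'=\Big\lceil\ln\frac{108J^2Q}{\gamma\beta}\Big\rceil,\qquad b=\Big\lceil\frac{28\ell'\sqrt{J/\beta}}{\gamma^2}+\frac{40\ell'^2\sqrt K}{\gamma}\Big\rceil .$$
Then $K\le K_0\le2K$, and $K_j\le K$ for $j\ge1$. The number $\delta:=4\ell'/(b\gamma)$ satisfies
$$\delta\le\gamma\sqrt{\beta/(48J)},\qquad\delta\le1/(10\ell'\sqrt K).\tag{14}$$

*The verifier.* Draw independent batches $S_1,\dots,S_J$ of size $b$ from $p$. Let $\Psi(0)=0$ and $\Psi'(u)=1+\max\{-1,\min\{1,u\}\}\in[0,2]$. Maintain functions $u_j:[n]\to\mathbb R$, initially zero, and the estimates
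$$\mu_j(q)=\frac1b\sum_{i\in S_j}\Psi'(u_j(i))\,q(i).$$
Only the values of $u_j$ on $S_j$ need to be stored. A *test* of a number $w$ fires with probability $1/(1+e^{-\ell'w/\gamma})$. On input $(q,c)$, the verifier proceeds as follows.

1. For $j=1,\dots,J-1$ and $\sigma=\pm1$, test $\sigma(\mu_{j+1}(q)-\mu_j(q))-3\gamma$. If the test fires, add $\gamma\sigma q$ to $u_j$ and subtract $\frac\gamma2\sigma q$ from $u_{j+1}$. Then abort if this was the $K_j$-th firing for index $j$, and otherwise restart step 1.
2. For $\sigma=\pm1$, test $\sigma(\mu_1(q)-c)-2\alpha$, and return $\sigma$ if the test fires. If neither fires, return $0$.

At most $2J(Q+2^J)\le6JQ$ tests are run. Call a test *unsound* if it fires when $w<-\gamma$ or stays silent when $w>\gamma$. Each test is unsound with probability at most $e^{-\ell'}$.

For the analysis, stop the interaction at the first incorrect verdict, and at that moment add $\gamma\sigma'q$ to $u_J$. Here $\sigma'=-\sigma$ if the verdict was $\sigma\ne0$, and $\sigma'=\mathrm{sign}(\mu(q)-c)$ if it was $0$. Define
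$$\Phi_j=\mu(u_j)-\frac1b\sum_{i\in S_j}\Psi(u_j(i)),\qquad\Phi=\sum_{j=1}^J2^j\Phi_j .$$
We always have $\|u_j\|_\infty\le\gamma K_j+\frac\gamma2K_{j-1}=2\gamma K_j$. Hence $\Phi\ge-6J\gamma2^J$.

*Failure makes $\Phi$ large.* Assume all tests are sound. Since $\Psi'$ is $1$-Lipschitz, adding $aq$ to $u_j$ raises $\Phi_j$ by at least $a(\mu(q)-\mu_j(q))-a^2/2$. A firing for index $j$ therefore raises $\Phi$ by at least
$$2^j\Big(\gamma\sigma\big(\mu_{j+1}(q)-\mu_j(q)\big)-\tfrac34\gamma^2\Big)\ge2^j\gamma^2 .$$
So an abort implies $\Phi\ge2^J\gamma^2$.

An incorrect verdict implies $\sigma'(\mu(q)-\mu_1(q))\ge\alpha-\gamma$. The preceding silent pass through step 1 gives $|\mu_1(q)-\mu_J(q)|\le4(J-1)\gamma$. Thus $\sigma'(\mu(q)-\mu_J(q))\ge3\gamma$, and the final update raises $\Phi$ by at least $2^J\gamma^2$.

In summary, when all tests are sound, $\Phi\ge0$, and failure implies $\Phi\ge2^J\gamma^2$.

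*One draw has little influence.* Condition on the user's randomness. The transcript of test outcomes then determines all submissions and all functions $u_j$. Fix $j$, let $i_1$ be the first draw of $S_j$, and let $i'$ be an independent draw. Let $Z$ be the probability of the observed transcript when $i_1$ is replaced by $i'$, divided by its probability under the original batches. Then $EZ=1$.

Given the past, the replacement changes the logit $z$ of a test involving $S_j$ by some $\varepsilon$ with $|\varepsilon|\le\delta$. Other tests are unaffected. Write $A(z)=\ln(1+e^z)$ and $\pi=A'(z)$. Let $Y\in\{0,1\}$ be the outcome of the test and $X$ its likelihood ratio. For $1\le\lambda\le1/(5\delta)$ and $\tau=2\lambda^2\delta^2$,
$$\begin{aligned}\ln E[X^\lambda e^{-\tau Y}]&=A(z+\lambda\varepsilon-\tau)-A(z)-\lambda\big(A(z+\varepsilon)-A(z)\big)\\&\le\pi\big((\lambda\varepsilon-\tau)^2-\tau\big)\le0 .\end{aligned}$$
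We used the convexity of $A$ and the bound $A(z+x)-A(z)\le\pi(e^x-1)\le\pi(x+x^2)$ for $x\le1$.

Tests involving $S_j$ fire at most $K_{j-1}+K_j=3K_j$ times. Multiplying the conditional bounds gives
$$EZ^\lambda\le\exp(6\lambda^2\delta^2K_j).$$
By (14), we may take $\lambda=2$ and $\lambda=2\ell'$, and in both cases the exponent is at most $1$. Hence
$$E(Z-1)^2\le48\delta^2K_j,\qquad E(Z-2)_+\le2E(Z/2)^{2\ell'}\le6e^{-\ell'}.\tag{15}$$

*The expectation of $\Phi$ is small.* Exchanging $i_1$ and $i'$ shows that $E\mu(u_j)=E\,u_j(i')=E[Z\,u_j(i_1)]$. By symmetry within $S_j$,
$$E\Phi_j=E\big[Z\,u_j(i_1)-\Psi(u_j(i_1))\big].$$
For $Z\in[0,2]$, the maximum of $Zu-\Psi(u)$ over $u$ is $(Z-1)^2/2$. So for all $Z\ge0$,
$$Zu-\Psi(u)\le\tfrac12(Z-1)^2+(Z-2)_+|u| .$$
With (15), this gives $E\Phi\le J2^J(24\delta^2+12\gamma e^{-\ell'})$.

Comparing this with the lower bounds on $\Phi$, and using (14), we conclude that
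$$\Pr(\text{failure})\le\frac{24J\delta^2}{\gamma^2}+\frac{12Je^{-\ell'}}\gamma+\Big(1+\frac{6J}\gamma\Big)6JQe^{-\ell'}\le\frac\beta2+\frac{54J^2Qe^{-\ell'}}\gamma\le\beta .$$
The verifier reads at most $Jb$ examples, which is the stated bound. ∎
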